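\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\la}{\lambda}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\wedge}
\newcommand{\IA}{\text{\it IA}}
\newcommand{\AT}{\text{\it AT}}
\newcommand{\WT}{\text{\it WT}}
\newcommand{\eS}{\eps^{\rm S}_n}
\newcommand{\eF}{\eps^{\rm F}_n}

\begin{document}

\title[Accuracy of the snapshot principle]
{The best possible accuracy of the snapshot principle for strategic customers in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers of $N\ge2$ classes arrive at a pool of $n$ exponential servers in the Halfin-Whitt regime, and join or leave according to the waiting time that Reiman's snapshot principle predicts from their own queue length. Atar and Saha proved, for two scheduling policies, that the largest prediction error over a finite horizon vanishes at the diffusion scale, and deduced an $\eps$-Nash equilibrium with high probability. We determine how small this error can be made by any non-anticipating, non-idling, non-preemptive, head-of-the-line policy. For interarrival times with an exponential moment and initially empty buffers, the best high probability bound has exact order $(\log n/\sqrt n)^{N/(N+1)}$. If the prediction may use the entire history, the exact order is $(\log n/\sqrt n)^{1-2^{-N}}$. The first rate is also the order of the least $\eps$ for which the equilibrium can be made to withstand an arbitrary change in one customer's cost of leaving.
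\end{abstract}

\maketitle

\section{\textbf{Introduction}}\label{sec1}

In the queueing games that go back to Naor \cite{naor}, a customer compares the cost of leaving with the expected cost of waiting. Atar and Saha \cite{AS} observed that in heavy traffic the expectation can be dropped. They study $N$ classes sharing $n$ servers in the Halfin-Whitt regime \cite{HW}, and charge each customer for the delay that he actually experiences. The customer predicts this delay by Reiman's snapshot principle (RSP) \cite{rei}, dividing the length of his queue by the arrival rate of his class. Under fixed priority and under serve-the-longest-queue, the largest error made by any customer over a finite horizon tends to zero at the diffusion scale \cite[Proposition 5.1]{AS}. Acting on the prediction is therefore an $\eps$-Nash equilibrium with high probability (w.h.p.) for each fixed $\eps>0$. They also point out that under other policies RSP may fail.

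This paper asks how accurate the principle becomes under the \emph{best} policy. With a single class, a delayed customer waits for a sum of about $\sqrt n$ independent exponential times, which fluctuates by $n^{-1/4}$ at the diffusion scale. With several classes, a non-idling scheduler still cannot choose when servers become available, so one might expect the same barrier. However, it can choose which class absorbs the fluctuations, and it turns out that each additional class improves the exponent.

We consider all policies that are non-anticipating, non-idling and non-preemptive, and serve each class in order of arrival. To the hypotheses of \cite{AS} we add that the interarrival times have an exponential moment and that the buffers start empty. The smallest bound that can hold w.h.p.\ on the errors of all joining customers is then of exact order
\[
\eS=\Big(\frac{\log n}{\sqrt n}\Big)^{\frac N{N+1}}\quad\text{for RSP},
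\qquad
\eF=\Big(\frac{\log n}{\sqrt n}\Big)^{1-2^{-N}}\quad\text{for arbitrary forecasts}.
\]
A forecast is made upon arrival and may use the whole history of the system. For two classes the rates are $n^{-1/3}$ and $n^{-3/8}$, apart from the logarithms. Each rate is attained by an explicit policy, and the lower bounds hold even if all future arrival times are known.

Here is an informal account of the exponents. Measure time in units of $1/n$, and let $\del$ be the tolerated error. A buffer holding $q$ customers turns over in about $q$ units of time. If RSP is accurate to within $\del$, the rate at which this buffer is served can be altered by only about $\del/q$. A drift of this size confines a random walk to a range of about $(q/\del)\log n$, and the other buffers must be long enough to absorb this much. Starting from $q=\sqrt n$, nothing larger than $\del$ may be left when the classes run out, so $\sqrt n(\log n/\del)^N\approx\del$. Under a general forecast, the service of the buffer is committed for the next $q$ units of time but is free afterwards. What it passes on is then $\sqrt{q\log n}$, and $N$ iterations of this map give the second rate.

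The first rate has a direct meaning in the game. Suppose that the waiting costs are continuously differentiable with positive derivative, and that one customer has a cost of leaving that the scheduler does not know. Then $\eS$ is the order of the least $\eps$ for which acting on RSP can be an $\eps$-Nash equilibrium w.h.p., simultaneously for all choices of this customer and his cost. In the original game of \cite{AS}, where costs are constant within classes, our construction achieves any $\eps\gg n^{-1/2}\log n$. For that game we do not prove a lower bound.

Apart from \cite{AS}, the closest result that we know of is due to Kruk, Lehoczky and Shreve \cite{KLS}. They quantify the accuracy of state space collapse for an earliest-deadline-first queue at a fixed time, and find fluctuations of order $n^{-1/4}$. The accuracy of delay predictions under a given discipline is studied by Whitt \cite{whi}, Ibrahim and Whitt \cite{IW}, and Bassamboo and Ibrahim \cite{BI}. Plambeck, Kumar and Harrison \cite{PKH} schedule so as to meet delay constraints in the diffusion limit, and Faisal et al.\ \cite{PCS} make predictability a design goal for cloud schedulers. We are not aware of an earlier determination of the optimal error over scheduling policies.

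Our policies build on familiar ideas. Tracking prescribed queue ratios is central to the work of Gurvich and Whitt \cite{GW}, and Ata and Gurvich \cite{AG} use it to obtain polylogarithmic optimality gaps for holding costs. Safety stocks that vanish at the diffusion scale appear, for example, in Bell and Williams \cite{BW}. Here the stocks have $N$ different orders of magnitude, and the target for each class is smoothed or delayed on the time scale of its own waiting time. In the lower bound for RSP we borrow from scalar conservation laws the idea that characteristics cannot cross, which underlies Oleinik's one-sided estimate \cite{ole}.

\medskip

Our notation is as follows. Write $a\w b=\min(a,b)$ and $a^+=\max(a,0)$. For $x\in\R^N$, $1\cdot x$ is the sum of the coordinates. For a function $f$, $f[s,t]=f(t)-f(s)$. Convergence in distribution is denoted by $\Rightarrow$. Numbered references to \cite{AS} follow its arXiv version of 2015.

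Section \ref{sec2} contains the model and the results. Section \ref{sec3} collects estimates that do not depend on the policy. The lower bounds are developed in Section \ref{sec4} and the policies in Section \ref{sec5}. The theorems are deduced in Section \ref{sec6}.

\section{\textbf{Model and Main Results}}\label{sec2}

We describe the queueing system, then the game and the prediction errors, and finally state the results.

Fix $N\ge2$ and $T\in(0,\infty)$. The $n$th system has $n$ identical servers and one buffer per class. Class-$i$ customers arrive according to a renewal process $E^n_i$ with interarrival times $\IA_i(l)/\la^n_i$, $l\ge1$. The $\IA_i(l)$ are i.i.d., strictly positive and of mean one, and
\[
\la^n_i=n\la_i+\sqrt n\hat\la_i+o(\sqrt n),\qquad \la_i>0.
\]
Services are driven by Poisson processes $S_i$ of rates $\mu_i>0$. With $\rho_i=\la_i/\mu_i$, the load is critical: $\sum_i\rho_i=1$.

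Let $J^n_i$, $R^n_i$, $B^n_i$ and $D^n_i$ count the class-$i$ customers who have joined, left upon arrival, entered service and completed service, respectively. Let $Q^n_i$ and $\Psi^n_i$ be the numbers in the buffer and in service. These processes are right-continuous and satisfy $E^n=J^n+R^n$ and
\[
Q^n=Q^n(0)+J^n-B^n,\qquad \Psi^n=\Psi^n(0)+B^n-D^n,\qquad
D^n_i(t)=S_i\Big(\int_0^t\Psi^n_i(u)du\Big).
\]
The primitives $E^n_1,\ldots,E^n_N,S_1,\ldots,S_N,\Psi^n(0)$ are independent, $1\cdot\Psi^n(0)\le n$, and $n^{-1/2}(\Psi^n(0)-n\rho)\Rightarrow\Psi_0$. Throughout the paper we make two assumptions beyond those of \cite{AS}:
\begin{equation}\label{ass}
Q^n(0)=0,\qquad \mathbb{E}\,e^{\eta \IA_i(1)}<\infty\ \text{ for some $\eta>0$ and all $i$.}
\end{equation}

A \emph{trajectory} is a path of $(E^n,J^n,B^n,D^n,\Psi^n)$, and its restriction to $[0,t]$ is the \emph{history} at time $t$. The word \emph{policy} always has the following meaning. Service is never interrupted. A joining customer starts service at once if a server is free, simultaneous arrivals being handled in order of class. When a service is completed and customers are waiting, the policy selects a non-empty buffer as a measurable function of the preceding history and the class of the completed service. The first customer in that buffer then enters service. Given a policy, the primitives and the customers' decisions determine the trajectory. We discard the null set on which, for some finite pattern of decisions, a completion coincides with an arrival or with another completion.

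Customer $(i,j)$ is the $j$th arrival of class $i$. His arrival time is $\AT^n_{ij}$, the queue length that he finds is $q^n_{ij}=Q^n_i(\AT^n_{ij}-)$, and his waiting time, if he joins, is $\WT^n_{ij}$. If $\AT^n_{ij}\le T$, he pays $r_i>0$ for leaving and $h_i(\sqrt n\,\WT^n_{ij})$ for joining. Later customers pay nothing. We take $h_i$ to be a continuously differentiable bijection of $\R_+$ with strictly positive derivative. A strategy is a map from $\Z_+$ to $\{\text{join},\text{leave}\}$, applied to $q^n_{ij}$. The \emph{snapshot profile} $\sigma^n$ of \cite{AS} is given by
\begin{equation}\label{rule}
\text{customer $(i,j)$ joins if and only if }\quad h_i\Big(\frac{q^n_{ij}}{\sqrt n\la_i}\Big)\le r_i.
\end{equation}
Equivalently, he joins if and only if $q^n_{ij}\le\theta_i\sqrt n$, where $\theta_i=\la_ih_i^{-1}(r_i)$. Fix $\theta_\pm$ such that $0<\theta_-<\theta_i<\theta_+$ for all $i$. The policies that we construct depend on the costs only through $\theta_\pm$.

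As in \cite{AS}, a profile is an \emph{$\eps$-Nash equilibrium on an event} if, on this event, no customer can lower his payment by more than $\eps$ by changing only his own strategy. A sequence of profiles is an \emph{$\eps_n$-Nash equilibrium w.h.p.} if this holds with $\eps=\eps_n$ on events whose probabilities tend to one.

A \emph{perturbation} of the game is obtained by choosing one customer $(i,j)$ and replacing $r_i$ by an arbitrary $r>0$, both in his payment and in his rule \eqref{rule}. The policy is left unchanged. We call $\sigma^n$ a \emph{robust} $\eps_n$-Nash equilibrium w.h.p.\ if there are events of probability tending to one on which, in every perturbation, the snapshot profile is an $\eps_n$-Nash equilibrium.

A \emph{forecast} assigns to each customer a number $F^n_{ij}\ge0$ that is a measurable function of the history at time $\AT^n_{ij}$. Its error, when $\sigma^n$ is played, is
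\[
\gamma^n(F)=\max\big\{\sqrt n\,|\WT^n_{ij}-F^n_{ij}|:\ \AT^n_{ij}\le T,\ (i,j)\text{ joins}\big\},\qquad \max\emptyset=0.
\]
We write $\gamma^n$ for the error of RSP, which is the forecast $F^n_{ij}=q^n_{ij}/(n\la_i)$.

RSP makes no error if no queue forms, so the lower bounds refer to the event
\[
A^n(a)=\Big\{\max_{t\le T}1\cdot Q^n(t)>a\sqrt n\Big\},\qquad 0<a<\theta_-.
\]
By Lemma \ref{lem:cong} below, $\liminf_n\PP(A^n(a))\ge p(a)>0$, where $p(a)$ does not depend on the policies. If $1\cdot\Psi_0=0$ a.s., then $p(a)\to1$ as $a\downarrow0$.

\begin{thm}\label{th1}
Assume \eqref{ass}, and let $\sigma^n$ be played.

i. For every $a\in(0,\theta_-)$ there is $c>0$ such that, under every sequence of policies,
\[
\PP\big(A^n(a)\cap\{\gamma^n\le c\eS\}\big)\to0.
\]
In particular, $\liminf_n\PP(\gamma^n>c\eS)\ge p(a)>0$.

ii. There are $C<\infty$ and a sequence of policies under which $\PP(\gamma^n\le C\eS)\to1$.
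\end{thm}

\begin{thm}\label{th2}
Assume \eqref{ass}, and let $\sigma^n$ be played.

i. For every $a\in(0,\theta_-)$ there is $c>0$ such that, for every sequence of policies and forecasts,
\[
\PP\big(A^n(a)\cap\{\gamma^n(F)\le c\eF\}\big)\to0.
\]

ii. There are $C<\infty$ and a sequence of policies and forecasts for which $\PP(\gamma^n(F)\le C\eF)\to1$.
\end{thm}

\begin{thm}\label{th3}
Assume \eqref{ass}, and let the $h_i$ be as above.

i. There are constants $0<c<C<\infty$ such that $\sigma^n$ is a robust $C\eS$-Nash equilibrium w.h.p.\ under some sequence of policies, and is a robust $c\eS$-Nash equilibrium w.h.p.\ under none.

ii. If $\eps_n\sqrt n/\log n\to\infty$, there is a sequence of policies under which $\sigma^n$ is an $\eps_n$-Nash equilibrium w.h.p.\ of the unperturbed game.
\end{thm}

\begin{rem}
{\it Knowing the arrivals does not help.}
\rm
The proofs of the lower bounds condition on the entire arrival processes. They apply without change to policies and forecasts that use future arrival times. An independent random seed may also be allowed, by making it part of the history at time zero.
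\end{rem}

\begin{rem}
{\it The improvement takes place below the diffusion scale.}
\rm
Under our policies, buffers $1,\ldots,N-1$ hold $o(\sqrt n)$ customers w.h.p., as they do under fixed priority \cite[Lemma 3.1]{AS}. The gain comes from the management of these short queues. The upper bounds cover the customers of every class, and they are uniform over the deviation scenarios of \cite{AS}.
\end{rem}

\section{\textbf{Estimates Valid Under Every Policy}}\label{sec3}

From now on, except in the proof of Lemma \ref{lem:cong}, time is measured in units of $1/n$, and the superscript $n$ is dropped from the processes. Thus $Q_i(t)$ stands for $Q^n_i(t/n)$, the game ends at time $nT$, and
\[
D_i(t)=S_i\Big(\frac1n\int_0^t\Psi_i(u)du\Big).
\]
Waiting times and forecasts in these units are denoted by $W$ and $F$. RSP reads $F=q/\la_i$, where $q$ is the queue length found, and an error $|W-F|=\del$ corresponds to $\del/\sqrt n$ at the diffusion scale. Put
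\[
\bar t=n(T+1),\quad \ell=\log n,\quad \la=\sum_i\la_i,\quad Z=1\cdot Q,\quad \Lambda=\frac1n\sum_i\mu_i\Psi_i .
\]
The letter $C$ denotes constants that depend only on the laws of the primitives, $T$ and $\theta_\pm$. All estimates are meant for $n$ sufficiently large, uniformly over the trajectories concerned.

Let $\nu(t)=\sqrt{\ell t}+\ell$, and note that
\begin{equation}\label{amgm}
\nu(t)\le\eta t+2\ell/\eta,\qquad 0<\eta\le1.
\end{equation}
A function $f$ is \emph{$K$-regular} on an interval if $|f[s,t]|\le K\nu(t-s)$ for all $s\le t$ in that interval. The interval is $[0,\bar t]$ unless another is specified.

A trajectory is \emph{conforming} if, with the exception of at most two customers, nobody leaves on finding $q\le\theta_-\sqrt n$ and nobody joins on finding $q>\theta_+\sqrt n$. This covers $\sigma^n$, its perturbations, and unilateral deviations from them. On a conforming trajectory $Q_i\le\theta_+\sqrt n+3$.

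\begin{lem}\label{lem:reg}
There are a constant $K$ and events $\Omega^n$, with $\PP(\Omega^n)\to1$, such that on $\Omega^n$, under any policy, every conforming trajectory has the following properties.

i. For $t\le\bar t$, $|\Psi_i(t)-n\rho_i|\le K\sqrt{n\ell}$ and $|\Lambda(t)-\la|\le K\sqrt{\ell/n}$.

ii. The functions $E_i(t)-\la_it$, $1\cdot D(t)-\la t$, $1\cdot B(t)-\la t$ and $Z\w L$, for $0\le L\le\theta_-\sqrt n$, are $K$-regular.
\end{lem}

\begin{proof}
{\it Step 1.} By \eqref{ass}, Bernstein's inequality and a union bound, w.h.p.
\[
\Big|\sum_{l=j+1}^k(\IA_i(l)-1)\Big|\le C\nu(k-j)\qquad\text{for all } 0\le j<k\le n^2.
\]
Let $s\le t\le\bar t$ and $m=E_i[s,t]$. The interval $[s,t]$ contains $(m-1)^+$ consecutive interarrival intervals and is covered by $m+1$ of them. Hence
\[
|m-n^{-1}\la^n_i(t-s)|\le C\nu(m+1).
\]
By \eqref{amgm} this gives $m\le C(t-s+\ell)$, so the right side is at most $C\nu(t-s)$. Also, $|n^{-1}\la^n_i-\la_i|(t-s)\le C\sqrt{t-s}$. Thus $E_i(t)-\la_it$ is $C$-regular w.h.p. The same argument applies to $S_i(t)-\mu_it$. Let $\Omega^n$ be the event that these $2N$ functions are $C$-regular and $|\Psi_i(0)-n\rho_i|\le\sqrt{n\ell}$ for all $i$.

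{\it Step 2.} Let $X=Z+1\cdot\Psi-n$ and $V=1\cdot E-1\cdot D$. Then $X=X(0)+V-1\cdot R$ and $X(0)\le0$. By non-idling, $Z=X^+$ and $1\cdot\Psi=n+X\w0$. If a non-exceptional customer leaves at time $u$, then $X(u)>0$ and so $1\cdot R(u)\le V(u)$. Therefore
\[
1\cdot R(t)\le2+\sup_{u\le t}|V(u)|.
\]
Let $y(t)=\max_i\sup_{u\le t}|\Psi_i(u)-n\rho_i|$. On $\Omega^n$,
\[
|E_i(t)-D_i(t)|\le C\sqrt{n\ell}+\frac Cn\int_0^ty(u)du.
\]
Since $\Psi_i=\Psi_i(0)+E_i-D_i-R_i-Q_i$, the last two displays show that $y(t)$ obeys a bound of the same form. Gronwall's lemma gives (i).

{\it Step 3.} The regularity of $S_i(t)-\mu_it$ and the bound $\Psi_i\le n$ give $|1\cdot D[s,t]-\int_s^t\Lambda|\le C\nu(t-s)$. By (i), $1\cdot D(t)-\la t$ is $C$-regular, and hence so is $V$.

Fix $L\in[0,\theta_-\sqrt n]$ and $s\le t$. Since $X[s,t]\le V[s,t]$, we have $(X\w L)[s,t]\le C\nu(t-s)$. For the opposite bound we may assume $X(t)<L$. Let $u$ be the smallest time in $[s,t]$ such that $X<L$ on $[u,t]$. Then $X(u)\ge X(s)\w L-1$, and at most two customers leave during $(u,t]$. Hence $X(t)\ge X(s)\w L-3+V[u,t]$. Thus $X\w L$ is $C$-regular. The identities $Z\w L=(X\w L)^+$ and $1\cdot B=1\cdot D+X\w0-X(0)$ complete the proof.
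\end{proof}

\begin{lem}\label{lem:cong}
For $a\in(0,\theta_-)$ there is $p(a)>0$ such that $\liminf_n\PP(A^n(a))\ge p(a)$ under $\sigma^n$ and any sequence of policies. If $1\cdot\Psi_0=0$ a.s., then $p(a)\to1$ as $a\downarrow0$.
\end{lem}

\begin{proof}
In the original time scale, let $X^n_i=n^{-1/2}(Q^n_i+\Psi^n_i-n\rho_i)$ and
\[
M^n_i(t)=n^{-1/2}\Big(E^n_i(t)-n\la_it-D^n_i(t)+\mu_i\int_0^t\Psi^n_i(u)du\Big).
\]
By Lemma \ref{lem:reg}(i), the functional central limit theorem and a random change of time, $(X^n(0),M^n)\Rightarrow(\Psi_0,M)$ on $[0,T]$. Here $M$ is a Brownian motion, independent of $\Psi_0$, with drift $\hat\la$ and diagonal covariance with entries $\la_i(1+{\rm Var}\,\IA_i(1))$. Outside $A^n(a)$ nobody leaves by time $T$, so
\[
X^n_i(t)=X^n_i(0)+M^n_i(t)-\mu_i\int_0^tX^n_i(u)du+\frac{\mu_i}{\sqrt n}\int_0^tQ^n_i(u)du,\qquad t\le T.
\]
Let $Y^n_i$ solve this equation without the last term. By variation of constants, $Y^n_i\le X^n_i$ outside $A^n(a)$. Hence $\{\sup_{t\le T}1\cdot Y^n(t)>a\}\subset A^n(a)$.

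Now $Y^n\Rightarrow Y$, where $Y_i=\Psi_{0,i}+M_i-\mu_i\int_0^\cdot Y_i$. We may thus take $p(a)=\PP(\sup_{t\le T}1\cdot Y(t)>a)$. This is positive because, given $\Psi_0$, $1\cdot Y(T)$ is a non-degenerate Gaussian variable. If $1\cdot\Psi_0=0$, then $1\cdot Y(t)=1\cdot M(t)+O(t)$ as $t\downarrow0$. The supremum is then a.s.\ positive, which gives the last assertion.
\end{proof}

\section{\textbf{Lower Bounds}}\label{sec4}

In this section $\sigma^n$ is played, the policy is arbitrary, and $a\in(0,\theta_-)$ is fixed. Two cases are treated together:
\begin{align*}
&\text{Case S: the forecast is RSP,}&&\del=c\sqrt n\,\eS=c(\ell^N\sqrt n)^{1/(N+1)};\\
&\text{Case F: the forecast is arbitrary,}&&\del=c\sqrt n\,\eF=c\,\ell(\sqrt n/\ell)^{2^{-N}}.
\end{align*}
The constant $c$ is chosen in Lemma \ref{lem:block}. The other constants may depend on $a$ but not on $c$, although how large $n$ must be may depend on $c$. In both cases $\ell\ll\del\ll\sqrt n$.

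Let $\calG_t$ be generated by the entire process $E$ and the history at time $t$. Two trajectories \emph{agree up to $t$} if they have the same $E$ and the same history at time $t$. For $v\le nT$, let $H(v)\in\calG_v$ be the set of trajectories such that
\begin{itemize}
\item[H1.] $Z\le a\sqrt n$ and $|\Lambda-\la|\le K\sqrt{\ell/n}$ on $[0,v]$;
\item[H2.] $E_i(t)-\la_it$, for all $i$, and $1\cdot D(t)-\la t$ are $K$-regular on $[0,v]$;
\item[H3.] every customer who joins at a time $t\le v$ has $|(t+W)\w v-(t+F)\w v|\le\del$.
\end{itemize}
On $H(v)$ nobody leaves by time $v$, so $Q=E-B$ on $[0,v]$. A customer enters service either at his arrival or at a completion. Hence H2 and \eqref{amgm} give
\begin{equation}\label{crude}
E_i[s,t]\ge\tfrac12\la_i(t-s)-\del,\qquad E_i[s,t]+B_i[s,t]\le C(t-s)+\del,\qquad s\le t\le v.
\end{equation}

The first lemma says that, while the forecasts are accurate, a long queue can hardly react to the service completions.

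\begin{lem}\label{lem:rigid}
There are constants $b\in(0,1)$ and $C_1\ge1$ with the following property. Let $q,s>0$ satisfy $\del\le bq$, and
\[
s\del\le bq^2\ \text{ in Case S},\qquad s\le bq\ \text{ in Case F}.
\]
Let $t+s+C_1(1+s/q)\sqrt n\le v\le nT$. Consider two trajectories in $H(v)$ that agree up to $t$, the second being marked by a prime. If $Q_i(t)\ge q$, then
\[
Q_i(t+s)\ge bq\qquad\text{and}\qquad|Q_i(t+s)-Q_i'(t+s)|\le C_1\del(1+s/q).
\]
\end{lem}

\begin{proof}
We omit the index $i$ from $E$, $B$ and $Q$.

Consider Case F first. By \eqref{crude}, $B[t,t+s]\le q/2$ if $b$ is small. Thus $Q(t+s)\ge q/2$, and every class-$i$ customer who enters service by time $t+s$ in the first trajectory has arrived by time $t$. Such a customer receives the same forecast in both trajectories. By H3, he enters service by time $t+s+2\del$ in the second. Hence
\[
B(t+s)\le B'(t+s+2\del)\le B'(t+s)+C\del.
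\]
Exchanging the trajectories completes this case. The remainder of the proof concerns Case S.

{\it Step 1. The map from arrival to service.} Define
\[
\Phi(u)=\inf\{x\ge u:B(x)\ge E(u)\},\qquad \pi(u)=\min\{x\ge0:\Phi(x)\ge u\}.
\]
The function $\Phi$ is nondecreasing and right-continuous, $\Phi(0)=0$, and $\pi(u)\le u$. Let $v_0=v-(a/\la_i+1)\sqrt n$. We claim that
\begin{equation}\label{phi}
|\Phi(u)-u-Q(u)/\la_i|\le C\del,\qquad B(\Phi(u))=E(u),\qquad u\le v_0.
\end{equation}
This is clear if $Q(u)=0$. Otherwise $\Phi(u)$ is the time of entry into service of the last class-$i$ customer to arrive by time $u$. By \eqref{crude}, his arrival time $u_0$ satisfies $u-u_0\le C\del$ and $|Q(u)-Q(u_0-)|\le C\del$. His predicted entry time is at most $v-\sqrt n$, so H3 gives the inequality in \eqref{phi}. The equality holds because the customers of a class enter service one at a time.

Put $e(u)=E(u)/\la_i$ and $g(u)=u-B(u)/\la_i$. Then
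\[
\Phi(u)-e(u)-g(u)=g(\Phi(u))-g(u)=\Phi(u)-u-Q(u)/\la_i.
\]
By \eqref{phi}, the jumps of $\Phi$ on $[0,v_0]$ are at most $C\del$, and so $0\le\Phi(\pi(u))-u\le C\del$. Using \eqref{crude} once more, we conclude that
\begin{equation}\label{link}
|y-e(x)-g(x)|\le C\del\qquad\text{and}\qquad|g(y)-g(x)|\le C\del
\end{equation}
whenever $(x,y)$ is $(u,\Phi(u))$ or $(\pi(u),u)$ with $u\le v_0$. Thus $g$ is nearly constant along orbits of $\Phi$ and $\pi$, and it determines their speed. The same statements hold for the objects $\Phi'$, $\pi'$, $g'$ of the second trajectory, with the same function $e$.

{\it Step 2. The queue stays long.} Let $u=t+s$, $m=\lceil3\la_is/q\rceil+1$, $t_0=t$ and $t_{k+1}=\Phi(t_k)$. The hypotheses give $m\del\le Cbq$ and $\nu(s)\le2\sqrt b\,q$. Note that $Q(x)=E(x)-\la_ix+\la_ig(x)$. If $k\le m$ and $t_k\le u$, then H2, \eqref{link} and \eqref{phi} give, for $b$ small,
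\[
Q(t_k)\ge q-K\nu(s)-Cm\del\ge q/2,\qquad t_{k+1}-t_k\ge q/(3\la_i).
\]
Hence $t_k\le u<t_{k+1}$ for some $k<m$. Since $y\le\Phi(x)$ implies $\pi(y)\le x$, the $m$th iterate of $\pi$ satisfies
\begin{equation}\label{back}
\pi^m(u)\le t.
\end{equation}
For this $k$ we have $B(u)\le B(t_{k+1})=E(t_k)$. Thus \eqref{crude} yields both
\[
Q(u)\ge\tfrac12\la_i(u-t_k)-\del\qquad\text{and}\qquad Q(u)\ge\tfrac12q-C(u-t_k)-\del.
\]
The convex combination that eliminates $u-t_k$ gives $Q(u)\ge q/C-\del$, which is at least $bq$ for $b$ small.

{\it Step 3. Orbits cannot cross.} Let $\alpha=g(u)-g'(u)=(Q(u)-Q'(u))/\la_i$. By symmetry, it suffices to rule out $\alpha>C_2m\del$ for a large constant $C_2$. Suppose that this inequality holds. By H2 and \eqref{amgm},
\begin{equation}\label{elin}
|e(y)-e(x)-(y-x)|\le\frac{|y-x|}{8m}+Cm\del,\qquad x,y\in[0,v].
\end{equation}
Follow the two trajectories backward from $u$, setting $x_k=\pi^k(u)$, $y_k=(\pi')^k(u)$ and $d_k=y_k-x_k$. By \eqref{link}, for $k\le m$, $g(x_k)$ and $g'(y_k)$ are within $Cm\del$ of $g(u)$ and $g'(u)$, respectively. If $C_2$ is large, \eqref{link} and \eqref{elin} therefore give
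\[
|d_k-d_{k-1}-\alpha|\le\frac{|d_k|}{8m}+\frac\alpha4,\qquad1\le k\le m.
\]
Since $d_0=0$, summation shows that $\max_{k\le m}|d_k|\le2m\alpha$. The right side is then at most $\alpha/2$, and consequently $0<d_m\le2m\alpha$.

Now go forward from both $x_m$ and $y_m$ in the \emph{second} trajectory. Let
\[
f_k=(\Phi')^k(y_m)-(\Phi')^k(x_m),\qquad0\le k\le4m+1.
\]
Each step has length at most $(a/\la_i+1)\sqrt n$, so these orbits stay in $[0,v_0]$ if $C_1$ is large. Since $\Phi'$ is nondecreasing, $f_k\ge0$. By \eqref{back}, $x_m\le t$, and therefore $g'(x_m)=g(x_m)$. It follows that $g'$ is within $Cm\del$ of $g(u)$ along the orbit of $x_m$, and within $Cm\del$ of $g'(u)$ along the orbit of $y_m$. For $C_2$ large, \eqref{link} and \eqref{elin} give
\[
f_{k+1}\le f_k+\frac{f_k}{8m}-\frac{3\alpha}4.
\]
As $f_0=d_m\le2m\alpha$, induction yields $f_{k+1}\le f_k-\alpha/2$. Hence $f_{4m+1}<0$, a contradiction. Since $m\le C(1+s/q)$, the lemma follows.
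\end{proof}

Next we show that fluctuations of the completions force one more queue to become long, repeatedly, until no class is left. Let
\[
\kappa=\frac1{2N+2},\qquad\Delta=n^{1-\kappa}.
\]

\begin{lem}\label{lem:block}
The constant $c>0$ can be chosen so that, for all large $n$ and all $t\le nT-\Delta$,
\[
\PP\big(H(t+\Delta)^c\,\big|\,\calG_t\big)\ge n^{-\kappa/2}\qquad\text{a.s.\ on }\{Z(t)\ge a\sqrt n/2\}.
\]
\end{lem}

\begin{proof}
{\it Step 1. The scales.} Let $\chi=(\la\kappa/(2N))^{1/2}$ and $q_1=a\sqrt n/(2N)$. For $k=1,\ldots,N$ define
\[
s_k=\begin{cases}\big(\frac{\chi}{2NC_1}\big)^2\,\ell q_k^2/\del^2&\text{in Case S},\\[2pt] bq_k&\text{in Case F},\end{cases}
\qquad x_k=\chi\sqrt{\ell s_k},\qquad q_{k+1}=x_k/N.
\]
Solving the recursion gives, with $c'>0$ independent of $c$ and $n$,
\begin{align*}
x_N&=c'(\ell/\del)^N\sqrt n=c'c^{-(N+1)}\del&&\text{in Case S},\\
x_N&=c'\ell(\sqrt n/\ell)^{2^{-N}}=c'c^{-1}\del&&\text{in Case F}.
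\end{align*}
Fix $c$ so small that $x_N\ge2NC_1\del$. In both cases $q_{k+1}/q_k\to0$. Hence, for $k\le N$, we have $q_{k+1}\le bq_k$, $\del\le bq_k$ and $x_k\ge x_N$. In Case S, moreover, $s_k\del/q_k^2\to0$ and $NC_1\del s_k/q_k=x_k/2$. In Case F, $s_k/q_k\le1$. Thus $(q_k,s_k)$ meets the conditions of Lemma \ref{lem:rigid}, and
\begin{equation}\label{slack}
NC_1\del(1+s_k/q_k)\le x_k.
\end{equation}
Each $s_k$ exceeds a positive power of $n$. Finally, $s_k+(1+s_k/q_k)\sqrt n$ is $O(\sqrt n+n\ell/\del^2)=O(n^{1-2\kappa})$ in Case S and $O(\sqrt n)$ in Case F. In both cases it is $o(\Delta)$.

Put $H=H(t+\Delta)$, $t_1=t$ and $t_{k+1}=t_k+s_k$. Let $\calL_k$ be the event that at time $t_k$ at least $k$ buffers hold $q_k$ or more customers each. Then $\{Z(t)\ge a\sqrt n/2\}\subset\calL_1$ and $\calL_{N+1}=\emptyset$. With $p=n^{-\kappa/(2N)}$, we will prove that
\begin{equation}\label{onemore}
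\PP(H^c\cup\calL_{k+1}\,|\,\calG_{t_k})\ge p\qquad\text{on }\calL_k,\quad k=1,\ldots,N.
\end{equation}

{\it Step 2. Fluctuations of the completions.} Let
\[
A_\pm=\{\pm(1\cdot D[t_k,t_{k+1}]-\la s_k)\ge x_k\}.
\]
The service times are exponential and independent of the arrivals, and the policy does not anticipate them. Hence $1\cdot D$ has intensity $\Lambda$ with respect to $(\calG_u)$. We use the time change theorem \cite[Chapter II]{bre}: a point process whose integrated intensity diverges becomes, on the clock given by that integral, a unit rate Poisson process relative to the time-changed filtration. It provides a unit rate Poisson process $\Pi$, independent of $\calG_{t_k}$, such that
\[
1\cdot D[t_k,t_{k+1}]=\Pi\Big(\int_{t_k}^{t_{k+1}}\Lambda(u)du\Big).
\]
On $H$, the integral differs from $\la s_k$ by at most $Ks_k\sqrt{\ell/n}\le\sqrt{s_k}$. By Stirling's formula,
\begin{equation}\label{md}
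\PP(H^c\cup A_\pm\,|\,\calG_{t_k})\ge\PP\big(\pm(\Pi(\la s_k\mp\sqrt{s_k})-\la s_k)\ge x_k\big)
=n^{-\chi^2/(2\la)+o(1)}\ge p.
\end{equation}

{\it Step 3. Proof of \eqref{onemore}.} Fix the arrivals and a history at time $t_k$ in $\calL_k$. The regular conditional law is carried by trajectories with these data, and any two of them agree up to $t_k$. If none of them lies in $H\cap A_+$, then \eqref{md} gives $\PP(H^c|\calG_{t_k})\ge p$, and we are done.

Otherwise, fix one in $H\cap A_+$, mark it by a prime, and consider any one in $H\cap A_-$. Let $\mathcal I$ be a set of $k$ classes with $Q_i(t_k)\ge q_k$. By Lemma \ref{lem:rigid}, these buffers hold at least $bq_k\ge q_{k+1}$ customers each at time $t_{k+1}$, in both trajectories. In particular all servers are then busy in both. As the arrivals are the same and nobody has left,
\[
Z(t_{k+1})-Z'(t_{k+1})=1\cdot D'[t_k,t_{k+1}]-1\cdot D[t_k,t_{k+1}]\ge2x_k.
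\]
By Lemma \ref{lem:rigid} and \eqref{slack}, the classes in $\mathcal I$ contribute at most $x_k$ to this difference. So some class outside $\mathcal I$ has $Q_i(t_{k+1})\ge x_k/N=q_{k+1}$. (For $k=N$ this means that no such trajectory exists.) Thus $H\cap A_-\subset\calL_{k+1}$ for the given data, and \eqref{md} gives \eqref{onemore}.

{\it Step 4.} We show by backward induction that $\PP(H^c|\calG_{t_k})\ge p^{N+1-k}$ on $\calL_k$. For $k=N+1$ the statement is vacuous. If it holds for $k+1$, then on $\calL_k$,
\[
\PP(H^c|\calG_{t_k})\ge\PP(H^c\setminus\calL_{k+1}|\calG_{t_k})+p^{N-k}\PP(\calL_{k+1}|\calG_{t_k})\ge p^{N-k+1}
\]
by \eqref{onemore}. The case $k=1$ is the assertion.
\end{proof}

\begin{prop}\label{prop:low}
With $c$ as in Lemma \ref{lem:block}, let $\Gamma^n$ be the event that $|W-F|\le\del$ for all customers who join by time $nT$. Then $\PP(A^n(a)\cap\Gamma^n)\to0$.
\end{prop}

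\begin{proof}
Call a block $[j\Delta,(j+1)\Delta]\subset[0,nT]$, $j\in\Z_+$, \emph{loaded} if $Z(j\Delta)\ge a\sqrt n/2$. Let $\tau$ be the first time at which $Z>a\sqrt n$. On $\Omega^n\cap A^n(a)\cap\Gamma^n$ we have $\tau\le nT$, and $H(v)$ holds for all $v<\tau$. The function $Z\w a\sqrt n$ is $K$-regular and starts at zero, and $\nu(n/\ell^2)=o(\sqrt n)$. Hence $\tau>n/\ell^2$, and $Z\ge a\sqrt n/2$ on $[\tau-n/\ell^2,\tau]$.

It follows that there are at least $m_n=\lfloor n^\kappa/\ell^2\rfloor-2$ loaded blocks, and that $H(v)$ holds at the right endpoint $v$ of each of the first $m_n$ of them. By Lemma \ref{lem:block} and successive conditioning at the left endpoints, this has probability at most $(1-n^{-\kappa/2})^{m_n}$, which tends to zero.
\end{proof}

\section{\textbf{Tracking Policies}}\label{sec5}

Both upper bounds come from one scheme. Its parameters are a tolerance $\del$, with $\ell\ll\del\ll\sqrt n$, and levels
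\[
0=L_0\le L_1\le\cdots\le L_{N-1}=o(\sqrt n),\qquad L_N=\theta_-\sqrt n.
\]
Put $z_k=Z\w L_k$. The aim is to keep about $(k/N)z_k$ customers in the first $k$ buffers. To this end define
\[
I_k(t)=\frac kNz_k(t)+(1\cdot B(t)-\la t)-\sum_{i\le k}(E_i(t)-\la_it),\qquad0\le k\le N-1.
\]
If no customer of the first $k$ classes leaves, the aim is met exactly when $\sum_{i>k}(B_i(t)-\la_it)=I_k(t)$. We will follow a less erratic version of $I_k$.

All estimates in this section are made on $\Omega^n$, for conforming trajectories and times in $[0,\bar t]$. By Lemma \ref{lem:reg}, the functions $z_k$ and $I_k$ are then $K_1$-regular with $K_1=(N+1)K$, whatever the policy. Also, $Z\le Cz_N$.

A \emph{plan} consists of processes $P_1,\ldots,P_{N-1}$ that start at zero and have left limits, with $P_k(t)$ determined by the history at time $t$. Set $P_0=I_0$ and $P_N=0$, and define the targets
\[
\beta_i(t)=\la_it+P_{i-1}(t)-P_i(t),\qquad1\le i\le N.
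\]
Note that $1\cdot\beta=1\cdot B$. At a completion time $t$, the \emph{tracking policy} of the plan selects, among the non-empty buffers, one with the largest deficit $\beta_i(t-)-B_i(t-)$. Ties go to the smallest index. The plan is \emph{good} if, under this policy, for all large $n$, $1\le k\le N-1$ and $s\le t$,
\begin{align}
|P_k(t)-I_k(t)|&\le\frac{z_k(t)+\del}{4N},\label{P1}\\
|P_k[s,t]|&\le\tfrac14(t-s)\min_i\la_i+\del.\label{P2}
\end{align}
Both bounds hold automatically for $k=0$, by \eqref{amgm}, and the second holds for $k=N$.

\begin{lem}\label{lem:track}
There is a constant $C_0$, independent of $\del$, the levels and the plan, such that under the tracking policy of a good plan $Q_i\le C_0(z_i+\del)$ for all $i$. Moreover, a class-$i$ customer who joins at time $t\le nT$, having found $q=Q_i(t-)$, satisfies
\begin{gather}
W\le C_0(z_i(t-)+\del),\label{W1}\\
\big|\la_iW+P_{i-1}[t,t+W]-P_i[t,t+W]-q\big|\le C_0\del.\label{W2}
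\end{gather}
\end{lem}

\begin{proof}
For $i<N$,
\[
E_i-\beta_i=\frac{iz_i-(i-1)z_{i-1}}N+(P_i-I_i)-(P_{i-1}-I_{i-1}).
\]
The first term on the right lies between $z_i/N$ and $z_i$. By \eqref{P1},
\begin{equation}\label{target}
-\del\le E_i-\beta_i\le2z_i+\del,\qquad i<N.
\end{equation}
Summing the identity and using \eqref{P1} gives $\sum_{i<N}(E_i-\beta_i)\le Z+\del$. Since $1\cdot(J-\beta)=Z$ and $J_i\le E_i$, it follows that $J_N-\beta_N\ge-\del$.

Let $\tau$ be the first time at which $Q_i>\theta_-\sqrt n$ for some $i<N$, and work on $[0,\tau\w\bar t]$. There $J_i\ge E_i-2$ for $i<N$. Hence the deficits $d_i=\beta_i-B_i$ satisfy
\[
d_i=Q_i-(J_i-\beta_i)\le Q_i+2\del\quad\text{for all }i,\qquad 1\cdot d=0.
\]
Suppose that a class-$i$ customer enters service at time $u$. Just before $u$, each empty buffer $j$ has $d_j\le2\del$, and each non-empty one has $d_j\le d_i$. (If the customer enters upon arrival, all buffers are empty.) As the deficits add up to zero, $d_i(u-)\ge-2N\del$. By \eqref{P2},
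\begin{equation}\label{mono}
\beta_i[s,t]\ge\tfrac12\la_i(t-s)-2\del.
\end{equation}
Apply this from just before the last class-$i$ entry up to time $t$, or from time zero if there is none. We get $d_i(t)\ge-(2N+3)\del$ for all $i$, and therefore
\begin{equation}\label{close}
|B_i-\beta_i|\le N(2N+3)\del.
\end{equation}
With \eqref{target}, this gives $Q_i\le2z_i+C\del=o(\sqrt n)$ for $i<N$. Thus $\tau>\bar t$, and these bounds hold on all of $[0,\bar t]$. Since $Q_N\le Z\le Cz_N$, the first assertion follows.

The waiting time of the customer in question is the least $w\ge0$ with $B_i[t,t+w]=Q_i(t)$, and $Q_i(t)\in\{q,q+1\}$. By \eqref{mono} and \eqref{close}, $W\le C(q+\del)$. This gives \eqref{W1}, and in particular $t+W\le\bar t$. Finally, \eqref{close} gives $|\beta_i[t,t+W]-q|\le C\del$, which is \eqref{W2}.
\end{proof}

For RSP we need the increments of the plan in \eqref{W2} to be small. This is achieved by smoothing $I_k$.

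\begin{prop}\label{prop:S}
Let $\ell\ll\del\ll\sqrt n$ and $L_k=\theta_-\sqrt n\,(\ell/\del)^{N-k}$ for $1\le k\le N$. Define a plan by
\begin{equation}\label{ode}
\frac{dP_k}{dt}=\frac{G\ell}{(z_k+\del)^2}\,(I_k-P_k),\qquad P_k(0)=0,\qquad 1\le k\le N-1.
\end{equation}
If the constant $G$ is large enough, this plan is good. Under its tracking policy, every class-$i$ customer who joins by time $nT$ satisfies
\[
|\la_iW-q|\le\begin{cases}C\del,&i\ge2,\\ C(\del+\sqrt{\ell L_1}),&i=1.\end{cases}
\]
\end{prop}

\begin{proof}
Fix $k$ and put $\varrho=1/(4N)$ and $\eta=(\varrho/(8K_1))^2$. Suppose that \eqref{P1} fails, and let $t$ be the infimum of the times at which it does. Write $\zeta=z_k(t)+\del$. By right-continuity, $t>0$ and $|P_k(t)-I_k(t)|\ge\varrho\zeta$.

Let $t_0=(t-\eta\zeta^2/\ell)^+$. On $[t_0,t]$, the oscillations of $I_k$ and $z_k$ are at most $K_1(\sqrt\eta\,\zeta+\ell)\le\varrho\zeta/4$. In particular $z_k+\del\le2\zeta$ there. By \eqref{ode}, $P_k(t)$ is a weighted average of $P_k(t_0)$ and the values of $I_k$ on $[t_0,t]$, in which $P_k(t_0)$ has weight
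\[
\omega=\exp\Big(-\int_{t_0}^t\frac{G\ell}{(z_k(u)+\del)^2}\,du\Big).
\]
Hence
\[
|P_k(t)-I_k(t)|\le\omega|P_k(t_0)-I_k(t_0)|+\varrho\zeta/4.
\]
If $t_0=0$, the first term on the right vanishes. Otherwise $\omega\le e^{-G\eta/4}\le1/4$ for $G$ large, while $|P_k(t_0)-I_k(t_0)|\le2\varrho\zeta$ because $t_0<t$. In both cases the right side is at most $3\varrho\zeta/4$, a contradiction. This proves \eqref{P1}. It follows that
\begin{equation}\label{slope}
\Big|\frac{dP_k}{dt}\Big|\le\frac{G\ell}{z_k+\del},
\end{equation}
and since $\ell/\del\to0$, \eqref{P2} holds too.

Now let a class-$i$ customer join at time $t\le nT$. By \eqref{W1}, $W\le C(z_N(t)+\del)$. On $[t,t+W]$, the oscillation of $z_N$ is therefore at most $K\nu(W)\le(z_N(t)+\del)/2$. Since $z_k+\del=(z_N+\del)\w(L_k+\del)$, each $z_k+\del$ remains at least half its initial value on this interval. For $k\in\{i-1,i\}$ with $1\le k\le N-1$, \eqref{slope} and \eqref{W1} give
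\[
|P_k[t,t+W]|\le C\ell\,\frac{z_i(t)+\del}{z_k(t)+\del}\le C\ell\,\frac{L_i}{L_k}\le C\del.
\]
If $i=1$, we also have
\begin{equation}\label{first}
|P_0[t,t+W]|\le K\nu(W)\le C(\del+\sqrt{\ell L_1}).
\end{equation}
The result now follows from \eqref{W2}.
\end{proof}

For a general forecast, the increments in \eqref{W2} need not be small. It is enough that they be known upon arrival, and this is achieved by delaying $I_k$.

\begin{prop}\label{prop:F}
Let $\del=\ell(\sqrt n/\ell)^{2^{-N}}$. For $1\le k\le N-1$ let $L_k=G\sqrt{\ell L_{k+1}}$, and define
\begin{gather*}
U_k(u)=2C_0(z_{k+1}(u)+\del),\qquad\varphi_k(t)=\min\{u\ge0:u+U_k(u)\ge t\},\\
P_k(t)=I_k(\varphi_k(t)).
\end{gather*}
If the constant $G$ is large enough, this plan is good. Under its tracking policy there is a forecast such that $|W-F|\le C\del$ for every customer who joins by time $nT$.
\end{prop}

\begin{proof}
The level $L_k$ is of order $\ell(\sqrt n/\ell)^{2^{k-N}}$. So the levels are ordered as required, and $\sqrt{\ell L_1}=O(\del)$.

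{\it Step 1. Proof of \eqref{P1}.} Let $u=\varphi_k(t)$, so that $0\le t-u\le U_k(u)$. Both $|I_k[u,t]|$ and $|z_k[u,t]|$ are at most
\[
K_1\nu(U_k(u))\le C\sqrt{\ell(z_{k+1}(u)+\del)},
\]
where $C$ does not depend on $G$. If $Z(u)\le L_k$, then $z_{k+1}(u)=z_k(u)$, and the right side is at most $C\sqrt{\ell/\del}\,(z_k(u)+\del)$. Otherwise $z_k(u)=L_k$, and it is at most $CL_k/G+C\sqrt{\ell\del}$. For $G$ large, it is in both cases at most $(z_k(u)+\del)/(8N)$. In particular $z_k(u)+\del\le2(z_k(t)+\del)$, and \eqref{P1} follows.

{\it Step 2. Proof of \eqref{P2}.} Let $s<t$ and $u=\varphi_k(s)$. For $x\in[u,\varphi_k(t))$ we have $x+U_k(x)<t$, while $u+U_k(u)\ge s$. Thus
\[
x-u\le t-s+C\nu(x-u).
\]
By \eqref{amgm}, $0\le\varphi_k[s,t]\le2(t-s)+C\ell$. Hence $|P_k[s,t]|\le C\nu(t-s)$, and \eqref{P2} follows from \eqref{amgm}.

{\it Step 3. The forecast.} For a class-$i$ customer who arrives at time $t$ and finds $q$, put $\bar w=C_0(z_i(t-)+\del)$ and
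\[
f(w)=\la_iw+1_{\{i>1\}}P_{i-1}[t,t+w]-P_i[t,t+w],\qquad0\le w\le\bar w.
\]
For $k\in\{i-1,i\}$ with $1\le k\le N-1$ we have $U_k(t-)\ge2\bar w$, and so $\varphi_k(t+\bar w)<t$. Thus, on every trajectory, $f$ is determined by the history before time $t$. Define
\[
F=\bar w\w\inf\{w\in[0,\bar w]:f(w)\ge q\}.
\]
Suppose that the customer joins and $t\le nT$. Then $W\le\bar w$ by \eqref{W1}. The bound \eqref{first} uses only \eqref{W1}, so it is valid here, and with \eqref{W2} it gives $|f(W)-q|\le C\del$. By \eqref{P2}, $f[w,w']\ge\frac12\la_i(w'-w)-2\del$ for $w\le w'$. So there is a constant $C'$ such that, within $[0,\bar w]$, $f(w)<q$ for $w\le W-C'\del$ and $f(w)\ge q$ for $w\ge W+C'\del$. Hence $|F-W|\le C'\del$.
\end{proof}

\section{\textbf{Proof of Main Results}}\label{sec6}

It remains to combine the bounds and to translate prediction errors into gains from deviation.

\medskip
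\noindent\textit{Proof of Theorems \ref{th1} and \ref{th2}.}
Part (i) of each theorem follows from Proposition \ref{prop:low} and Lemma \ref{lem:cong}. For Theorem \ref{th1}(ii), apply Proposition \ref{prop:S} with $\del=\sqrt n\,\eS$. Then $\del^{N+1}=\ell^N\sqrt n$, and so $\ell L_1=\theta_-\del^2$. Consequently, on $\Omega^n$,
\begin{equation}\label{final}
|W-q/\la_i|\le C\sqrt n\,\eS
\end{equation}
for every conforming trajectory and every customer who joins by time $nT$. Theorem \ref{th2}(ii) follows from Proposition \ref{prop:F}, in which $\del=\sqrt n\,\eF$.
\qed

\medskip
\noindent\textit{Proof of Theorem \ref{th3}.}
We begin with the upper bounds, using a policy from Proposition \ref{prop:S} and working on $\Omega^n$. Fix a perturbation, possibly the trivial one, and a class-$i$ customer who arrives by time $nT$. Let $r$ be his cost of leaving. The trajectory of the snapshot profile and the trajectory in which he deviates are both conforming. They coincide before his arrival, so he finds the same queue length $q$ in both. If he takes the same action, they are identical. Otherwise he joins in exactly one of them, and waits there for a time $W$. Put
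\[
x=\frac q{\sqrt n\la_i},\qquad y=\frac W{\sqrt n}.
\]
If his rule is to join, then $h_i(x)\le r$ and deviating gains $h_i(y)-r$. If it is to leave, then $h_i(x)>r$ and deviating gains $r-h_i(y)$. In either case the gain is at most $|h_i(y)-h_i(x)|$. By Lemma \ref{lem:track}, $x$ and $y$ are bounded by a constant, so the gain is at most $C|y-x|$. With $\del=\sqrt n\,\eS$, \eqref{final} now gives the first assertion of (i).

For (ii), choose $\del$ such that $\ell\ll\del\ll\sqrt n(\eps_n\w1)$. Since $N\ge2$, Proposition \ref{prop:S} bounds the gain of a class-$N$ customer by $C\del/\sqrt n\le\eps_n$. For a customer of class $i<N$, Lemma \ref{lem:track} shows that $x$ and $y$ are $o(1)$, uniformly. In the unperturbed game he therefore joins and pays less than $r_i$, so he cannot gain by deviating.

Finally we prove the second assertion of (i). Take any sequence of policies, fix $a\in(0,\theta_-)$, and let $c$ be as in Theorem \ref{th1}(i). On the event $\{\gamma^n>c\eS\}$, some customer $(i,j)$ joins by time $nT$ in the unperturbed game and has $|y-x|>c\eS$. Here $x\le\theta_i/\la_i$. Since $h_i$ is increasing and its derivative is bounded away from zero on compact sets,
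\[
|h_i(y)-h_i(x)|>2c''\eS
\]
for a constant $c''>0$ that does not depend on the policies.

Consider the perturbation that gives this customer the cost $r=(h_i(x)+h_i(y))/2>0$. He finds the same queue length as before. If he joins, the whole trajectory is as before, and he pays $h_i(y)$. Since $r$ lies strictly between $h_i(x)$ and $h_i(y)$, his rule selects the more expensive action, and switching saves him more than $c''\eS$. Thus every event on which the robust $c''\eS$-Nash property holds is disjoint from $\{\gamma^n>c\eS\}$. By Theorem \ref{th1}(i), the probabilities of such events have upper limit at most $1-p(a)<1$.
\qed

\footnotesize

\begin{thebibliography}{99}

\bibitem{AG} B.~Ata and I.~Gurvich. On optimality gaps in the Halfin-Whitt regime. {\it Ann. Appl. Probab.}, 22(1):407--455, 2012.

\bibitem{AS} R.~Atar and S.~Saha. An $\eps$-Nash equilibrium with high probability for strategic customers in heavy traffic. {\it Math. Oper. Res.}, 42(3):626--647, 2017. arXiv:1505.01328.

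\bibitem{BI} A.~Bassamboo and R.~Ibrahim. A general framework to compare announcement accuracy: static vs.\ LES-based announcement. {\it Management Sci.}, 67(7):4191--4208, 2021.

\bibitem{BW} S.~L. Bell and R.~J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. {\it Ann. Appl. Probab.}, 11(3):608--649, 2001.

\bibitem{bre} P.~Br\'emaud. {\it Point Processes and Queues: Martingale Dynamics}. Springer, New York, 1981.

\bibitem{PCS} A.~B. Faisal et al. Towards providing reliable job completion time predictions using PCS. arXiv:2401.10354, 2024.

\bibitem{GW} I.~Gurvich and W.~Whitt. Queue-and-idleness-ratio controls in many-server service systems. {\it Math. Oper. Res.}, 34(2):363--396, 2009.

\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. {\it Oper. Res.}, 29(3):567--588, 1981.

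\bibitem{IW} R.~Ibrahim and W.~Whitt. Real-time delay estimation based on delay history. {\it Manufacturing Service Oper. Management}, 11(3):397--415, 2009.

\bibitem{KLS} {\L}.~Kruk, J.~Lehoczky, and S.~Shreve. Accuracy of state space collapse for earliest-deadline-first queues. {\it Ann. Appl. Probab.}, 16(2):516--561, 2006.

\bibitem{naor} P.~Naor. The regulation of queue size by levying tolls. {\it Econometrica}, 37(1):15--24, 1969.

\bibitem{ole} O.~A. Oleinik. Discontinuous solutions of non-linear differential equations. {\it Uspekhi Mat. Nauk}, 12(3):3--73, 1957.

\bibitem{PKH} E.~Plambeck, S.~Kumar, and J.~M. Harrison. A multiclass queue in heavy traffic with throughput time constraints: asymptotically optimal dynamic controls. {\it Queueing Syst.}, 39(1):23--54, 2001.

\bibitem{rei} M.~I. Reiman. The heavy traffic diffusion approximation for sojourn times in Jackson networks. In {\it Applied Probability--Computer Science: The Interface, Vol.~II}, pages 409--421. Birkh\"auser, Boston, 1982.

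\bibitem{whi} W.~Whitt. Predicting queueing delays. {\it Management Sci.}, 45(6):870--888, 1999.

\end{thebibliography}

\end{document}
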